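\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\title{A Short Finite-Time Analysis of Stochastic Gradient Descent\\ under Markov Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doan, Nguyen, Pham, and Romberg studied stochastic gradient descent ({\sf SGD}) driven by a Markov chain, with no bound on the iterates or the gradients, and stated the mean-square rate $\Ocal(\log(k)/k)$ for strongly convex objectives. We give a short proof of this rate that also removes the logarithm. The Markov dependence is handled by one telescoping sum along the trajectory, in which each step is conditioned on the time at which it was taken. No mixing window, stability estimate, or Poisson equation is needed. The same sum gives the rates under an error bound condition and for smooth nonconvex objectives. The printed statements require corrections, which we identify and justify by examples.
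\end{abstract}

\section{Introduction}

In reinforcement learning and in incremental optimization over networks, the samples used by {\sf SGD} come from a Markov chain. The sample $\xi_k$ is then correlated with the iterate $x_k$, so the sampled gradient is biased. Early analyses controlled this bias by assuming bounded gradients or a compact domain \cite{RNV,DAJJ,SSY}. Doan, Nguyen, Pham, and Romberg \cite{DNPR} allow the gradients to grow linearly; see also the later paper \cite{Doan}. Their first theorem treats strongly convex, possibly nonsmooth, objectives, and two companion theorems treat smooth ones.

There are two standard routes to such results. The first replaces $x_k$ by $x_{k-\tau}$, where $\tau$ is a mixing time chosen according to the step size \cite{DAJJ,BRS,SY,DNPR,Even,SCA}; see the survey \cite{CM}. One must then control unbounded iterates over a window of length $\tau$, which \cite{SY,DNPR} do by a Gronwall argument. The simplest version we know is due to Mitra \cite{Mitra}. For Lipschitz updates and a constant step size, it bounds the first window, the drift over a window, and a four-term decomposition of the bias, and then proves by induction that the iterates are bounded in mean square.

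The second route solves a Poisson equation \cite{BMP,HM,Kar,BS}. One bounds the solution and its variation in $x$, extracts a martingale, sums by parts, and controls the boundary terms. Alternatively, one adds the solution to the Lyapunov function \cite{LXZ}. For Lipschitz updates this route is already known to avoid the logarithm.

\subsection{Main contributions}

We bound the bias directly. Join $x_k$ to the minimizer by walking back along the trajectory. Both ends of the step from $x_j$ to $x_{j+1}$ are known at time $j$. Hence this step contributes to the bias at time $k$ at most its length times the mixing error at lag $k-j$. This is Lemma~\ref{lem:path}, and it is the only probabilistic step. The resulting bound is linear in the step lengths, while the one-step inequality for {\sf SGD} contains their squares with a negative sign. Completing the square proves Theorem~\ref{thm:sc}. At no point in that proof do we bound an iterate or a sampled gradient.

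Theorem~\ref{thm:sc} has the step size, the starting time, and the transient coefficient of \cite[Theorem~1]{DNPR}, with $1/k$ in place of $\log(k)/k$. That theorem is false exactly as printed, and we correct it in three ways. The word ``(sub)gradient'' needs a quantitative meaning when the samples are nonconvex. The strong convexity constant must appear squared. Finally, the constant must depend on $\|x^*\|$. Section~\ref{sec:examples} shows that none of these corrections can be omitted.

Several ingredients are borrowed. Applying mixing to function values rather than gradients follows \cite{RNV,DAJJ}. Paying for linear error terms with the negative squared step is standard, as in \cite{Lan}. The test point in Lemma~\ref{lem:step} comes from the usual proof of cocoercivity, used for nonsmooth functions with a quadratic upper bound in \cite{GTD}. The weights in the final summation are those of \cite{DNPR}. Lemma~\ref{lem:path} is related to both routes above: it uses every lag instead of a single one, and summing it over time produces the geometric series that underlies the Poisson solution.

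\section{Stochastic gradient descent under Markov randomness}

Let $\{\xi_k\}$ be an ergodic, time-homogeneous Markov chain on a finite set $\Scal$, with stationary distribution $\mu$. The problem is to minimize
\[
f(x)=\sum_{s\in\Scal}\mu(s)F(x,s),\qquad x\in\Rset^d,
\]
where each $F(\cdot,s)$ is bounded below and has a (sub)gradient $G(\cdot,s)$. Put $g(x)=\sum_s\mu(s)G(x,s)$ and $f^*=\inf f$. From a given point $x_1$, {\sf SGD} computes
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\alpha_kG_k,\qquad G_k=G(x_k,\xi_k).
\end{equation}
Thus $x_{k+1}$ is a function of $\xi_1,\dots,\xi_k$, and all expectations below are finite sums. The norm is Euclidean. We write
\[
\delta_k=\|x_{k+1}-x_k\|,\qquad D(x,s)=F(x,s)-f(x).
\]

\subsection{Assumptions and preliminaries}

The first two assumptions are those of \cite{DNPR}.

\begin{assump}\label{as:mix}
There is $C>0$ such that, with $\lambda=e^{-1/C}$,
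\[
\big\|\E[G(x,\xi_{j+m})\mid\xi_j=s]-g(x)\big\|\le\lambda^m\qquad\text{for all }x,\ s,\text{ and }m\ge0.
\]
\end{assump}

\begin{assump}\label{as:growth}
There is $M>0$ such that $\|G(x,s)\|\le M(1+\|x\|)$ for all $x$ and $s$.
\end{assump}

In \cite[Assumption~3]{DNPR} the mixing error is at most $\alpha$ whenever $\alpha>0$ and $m\ge\tau(\alpha)=C\log(1/\alpha)$. Taking $\alpha=\lambda^m$ gives the form above. This condition is uniform in $x$. Corollary~\ref{cor:growth} shows that in the strongly convex case the proof survives without the uniformity.

We next fix the meaning of ``(sub)gradient''.

\begin{assump}\label{as:sub}
There is $\rho\ge0$ such that, for all $x$, $y$, and $s$,
\[
F(y,s)\ge F(x,s)+\langle G(x,s),y-x\rangle-\frac\rho2\|y-x\|^2.
\]
\end{assump}

This is weak convexity, as in \cite{DD,AL}. It holds with $\rho=0$ for ordinary subgradients of convex samples. It also holds for nonconvex samples with $\rho$-Lipschitz gradients. (The text of \cite{DNPR} calls $G$ Lipschitz, although its displayed hypothesis is only Assumption~\ref{as:growth}.) Example~\ref{ex:rho} shows that no bound independent of $\rho$ is possible.

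A finite convex function on the line is the integral of any selection of its subgradients \cite[Corollary~24.2.1]{Rock}. Applied along a line to the convex function $F(\cdot,s)+\frac\rho2\|\cdot\|^2$, this gives
\begin{equation}\label{eq:ftc}
F(u,s)-F(v,s)=\int_0^1\langle G(v+\theta(u-v),s),u-v\rangle\,d\theta.
\end{equation}
By linearity, the same formula holds for the pairs $(f,g)$ and $(D,G-g)$. The following lemma handles the Markov randomness in all of our results.

\begin{lem}\label{lem:path}
Let Assumptions~\ref{as:mix} and~\ref{as:sub} hold. If $j\le k$ and $u,v$ are functions of $\xi_1,\dots,\xi_j$, then
\begin{equation}\label{eq:leg}
\E[D(u,\xi_k)-D(v,\xi_k)]\le\lambda^{k-j}\,\E\|u-v\|.
\end{equation}
Consequently, for every $\ell$-Lipschitz map $T:\Rset^d\to\Rset^d$ and all $k\ge K\ge1$,
\begin{equation}\label{eq:path}
\E[D(T(x_k),\xi_k)-D(x_k,\xi_k)]\le\lambda^{k-K}\,\E\|T(x_K)-x_K\|+(1+\ell)\sum_{j=K}^{k-1}\lambda^{k-j}\,\E\delta_j.
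\end{equation}
\end{lem}

\begin{proof}
Conditioning on $\xi_1,\dots,\xi_j$ fixes $u$ and $v$, so \eqref{eq:leg} follows by applying Assumption~\ref{as:mix} inside the integral \eqref{eq:ftc} for $D$. For \eqref{eq:path}, add \eqref{eq:leg} over the segments of the path
\[
x_k,\ x_{k-1},\ \dots,\ x_K,\ T(x_K),\ T(x_{K+1}),\ \dots,\ T(x_k).
\]
The segments $[x_j,x_{j+1}]$ and $[T(x_j),T(x_{j+1})]$ are known at time $j$ and have total length at most $(1+\ell)\delta_j$. The middle segment is known at time $K$.
\end{proof}

Given a starting time $K$, we set $\gamma=1+C+C^2/K$. We have $\sum_{m\ge0}\lambda^m=1+(e^{1/C}-1)^{-1}\le1+C$ and $\sum_{m\ge0}m\lambda^m=(2\sinh\frac1{2C})^{-2}\le C^2$. Therefore
\begin{equation}\label{eq:geo}
\sum_{k\ge j}k\lambda^{k-j}\le\gamma j\qquad\text{for all }j\ge K.
\end{equation}

\section{Finite-time analysis of {\sf SGD} under Markov randomness}

We take the three classes of objectives in the order of \cite{DNPR}. The main theorem uses only Lemmas~\ref{lem:path} and~\ref{lem:step}.

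\subsection{Convergence analysis: strong convexity}

\begin{assump}\label{as:sc}
There is $\sigma>0$ such that $f-\frac\sigma2\|\cdot\|^2$ is convex.
\end{assump}

Let $x^*$ be the minimizer of $f$, and put
\[
r_k=\|x_k-x^*\|,\qquad R=1+\|x^*\|,\qquad t=\frac{\sigma}{\sigma+\rho},\qquad\kappa=\frac{2-t}{t}=1+\frac{2\rho}{\sigma}.
\]
For convex samples, $t=\kappa=1$. Our aim is the rate $\E r_k^2=\Ocal(\E r_K^2/k^2+1/k)$. We begin with a deterministic inequality for one step.

\begin{lem}\label{lem:step}
Let Assumptions~\ref{as:growth}--\ref{as:sc} hold. Define $z_k=x^*+\alpha_kG_k$, $y_k=(1-t)x_k+tz_k$, and $\eps_k=[D(y_k,\xi_k)-D(x_k,\xi_k)]/t$. Then
\begin{equation}\label{eq:step}
r_{k+1}^2\le(1-\sigma\alpha_k)r_k^2+2\alpha_k(MR\,\delta_k+\eps_k)-(1-M\alpha_k)\delta_k^2.
\end{equation}
\end{lem}

\begin{proof}
Since $x_k-z_k=x_{k+1}-x^*$, expanding $r_k^2=\|x_{k+1}-x^*+\alpha_kG_k\|^2$ gives
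\[
r_{k+1}^2=r_k^2-\delta_k^2-2\alpha_k\langle G_k,x_k-z_k\rangle.
\]
Use Assumption~\ref{as:sub}, and then strong convexity on the segment $[x_k,z_k]$ with $\rho t^2=\sigma t(1-t)$:
\[
t\langle G_k,x_k-z_k\rangle\ge f(x_k)-f(y_k)-\frac{\rho t^2}{2}\|x_k-z_k\|^2-t\eps_k\ge t\big(f(x_k)-f(z_k)-\eps_k\big).
\]
Finally, $f(x_k)-f^*\ge\frac\sigma2r_k^2$, while \eqref{eq:ftc} and Assumption~\ref{as:growth} give $f(z_k)-f^*\le MR\,\delta_k+\frac M2\delta_k^2$, because $\|z_k-x^*\|=\delta_k$. Substituting these bounds proves \eqref{eq:step}.
\end{proof}

\begin{thm}\label{thm:sc}
Let Assumptions~\ref{as:mix}--\ref{as:sc} hold, let $\alpha_k=4/(\sigma k)$, and let $K\ge2$ satisfy $M\alpha_K\le3/4$. Then, with $B=MR+\kappa\gamma$, for all $n\ge K$,
\begin{equation}\label{eq:main}
\E\|x_{n+1}-x^*\|^2\le\frac{K(K-2)}{n^2}\,\E\|x_K-x^*\|^2+\frac{64B^2}{\sigma^2n}.
\end{equation}
\end{thm}

\begin{proof}
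Apply \eqref{eq:path} to $T(x)=(1-t)x+tx^*$. Add \eqref{eq:leg} with $j=k$ for the segment $[T(x_k),y_k]$, whose length is $t\delta_k$. Dividing by $t$ gives
\[
\E\eps_k\le\lambda^{k-K}\E r_K+\kappa\sum_{j=K}^k\lambda^{k-j}\E\delta_j.
\]
By \eqref{eq:geo},
\begin{equation}\label{eq:bias}
\sum_{k=K}^nk\,\E\eps_k\le\gamma K\,\E r_K+\kappa\gamma\sum_{k=K}^nk\,\E\delta_k.
\end{equation}
Now multiply \eqref{eq:step} by $k^2$ and sum. Since $k^2(1-\sigma\alpha_k)=k(k-2)-2k$ and $k(k-2)\le(k-1)^2$,
\begin{equation}\label{eq:sum}
n^2r_{n+1}^2+2\sum_{k=K}^nkr_k^2\le K(K-2)r_K^2+\sum_{k=K}^n\Big[\frac{8k}{\sigma}(MR\,\delta_k+\eps_k)-\frac{(k\delta_k)^2}{4}\Big].
\end{equation}
Take expectations, insert \eqref{eq:bias}, and keep only the term $k=K$ of the sum on the left:
\[
n^2\,\E r_{n+1}^2\le K(K-2)\,\E r_K^2+K\,\E\Big[\frac{8\gamma}{\sigma}r_K-2r_K^2\Big]+\sum_{k=K}^n\E\Big[\frac{8B}{\sigma}k\delta_k-\frac{(k\delta_k)^2}{4}\Big].
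\]
By completing the square, the first bracket is at most $8\gamma^2/\sigma^2\le8B^2/\sigma^2$, and each of the others is at most $64B^2/\sigma^2$. As $8K+64(n-K+1)\le64n$, we obtain \eqref{eq:main}.
\end{proof}

\begin{rem}[Comparison with the printed bound]\label{rem:compare}
Theorem~1 of \cite{DNPR} asserts, for the same step sizes and all $n\ge K$, that
\begin{equation}\label{eq:printed}
\E r_{n+1}^2\le\frac{K(K-2)}{n^2}\,\E r_K^2+\frac{320(15M^2+1)\log(\sigma n/4)}{\sigma n}.
\end{equation}
That paper normalizes $C=1$ and treats $\tau(\alpha_k)=\log(\sigma k/4)$ as a positive number of iterations, so $\tau(\alpha_k)\ge1$. Note that $\sigma\le M$, as one sees by letting $\|x\|\to\infty$ in $\sigma\|x-x^*\|\le\|g(x)\|\le M(1+\|x\|)$. The printed condition on $K$ therefore reduces to
\begin{equation}\label{eq:printedK}
\tau(\alpha_k)\,\alpha_{k-\tau(\alpha_k)}\le\frac{\log2}{M}\quad\text{and}\quad\log\frac{\sigma k}{4}\le\frac k2\qquad\text{for all }k\ge K.
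\end{equation}
This implies $M\alpha_K\le\log2<3/4$, and hence $K\ge6$ and $\gamma\le13/6$. So Theorem~\ref{thm:sc} applies to every such $K$.

The derivation of the constant in \eqref{eq:printed} tacitly uses $\|x^*\|\le1$. In that case, for ordinary subgradients ($\rho=0$), the Cauchy--Schwarz inequality gives
\[
64B^2\le64\Big(2M+\frac{13}{6}\Big)^2\le64\Big(\frac4{15}+\frac{169}{36}\Big)(15M^2+1)\le320(15M^2+1).
\]
We thus recover even the numerical constant of \eqref{eq:printed}, without the logarithm and with $\sigma^2$ in the denominator. The second factor of $\sigma$ is dropped in the last line of the proof in \cite{DNPR}.
\end{rem}

The same proof allows the mixing error to grow with $x$:
\begin{equation}\label{eq:mixgrowth}
\big\|\E[G(x,\xi_{j+m})\mid\xi_j=s]-g(x)\big\|\le A\lambda^m(1+\|x\|)\qquad\text{for all }x,\ s,\text{ and }m\ge0.
\end{equation}
A finite ergodic chain converges geometrically in total variation \cite[Theorem~4.9]{LP}. Under Assumption~\ref{as:growth}, condition \eqref{eq:mixgrowth} therefore always holds for some $A$ and $C$. The next bound is also linear in $\gamma$, which is at most $1+2C$ once $K\ge C$.

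\begin{cor}\label{cor:growth}
Let \eqref{eq:mixgrowth} and Assumptions~\ref{as:growth}--\ref{as:sc} hold, and let $\alpha_k=4/(\sigma k)$. Put $H=64M(M+2A\kappa\gamma)/\sigma^2$. If $n\ge K\ge H$, then
\[
\E r_{n+1}^2\le\frac{2K^2}{n^2}\,\E r_K^2+\frac{2HR^2}{n}.
\]
\end{cor}

\begin{proof}
Since $\sigma\le M$, we have $M\alpha_K\le1/16$, so \eqref{eq:sum} holds. Put $b_k=R+r_k$, so that $\delta_k\le M\alpha_kb_k\le b_k$ for $k\ge K$. Inequality \eqref{eq:leg} now carries, inside the expectation, the extra factor $A\max_{x\in[u,v]}(1+\|x\|)$. This factor is at most $Ab_K$ on $[x_K,T(x_K)]$, and at most $A(b_j+\delta_j)\le2Ab_j$ on the other segments with index $j$. Thus \eqref{eq:bias} becomes
\[
\sum_{k=K}^nk\,\E\eps_k\le A\gamma K\,\E b_K^2+2A\kappa\gamma\sum_{k=K}^nk\,\E[b_k\delta_k].
\]
Using $k\delta_k\le4Mb_k/\sigma$, $R\le b_k$, and $\sigma\le M$, the last sum in \eqref{eq:sum} has expectation at most
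\[
\frac H2\Big(K\,\E b_K^2+\sum_{k=K}^n\E b_k^2\Big)\le K^2\,\E r_K^2+\sum_{k=K}^nk\,\E r_k^2+HR^2(n+1).
\]
The left side of \eqref{eq:sum} absorbs the middle term.
\end{proof}

\subsection{Convergence analysis: smoothness and error bound conditions}

We now replace strong convexity by smoothness.

\begin{assump}\label{as:smooth}
The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
\end{assump}

Averaging Assumption~\ref{as:sub} over $s$ then shows that $g=\nabla f$. Put
\[
\Lambda=L+\rho,\qquad p_k=\|\nabla f(x_k)\|,\qquad\Delta_k=\E f(x_k)-f^*.
\]
Taking $T$ in Lemma~\ref{lem:path} to be a gradient step gives one inequality that yields both remaining rates.

\begin{lem}\label{lem:smooth}
Let Assumptions~\ref{as:mix}, \ref{as:sub}, and~\ref{as:smooth} hold. Let $\alpha_k$ and $w_k$ be positive, with $\alpha_k$ and $w_k\alpha_k/k$ nonincreasing. If $88\Lambda\gamma\alpha_K\le1$, then for all $n\ge K$,
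\[
\sum_{k=K}^nw_k\Big(\Delta_{k+1}-\Delta_k+\frac{\alpha_k}{2}\E p_k^2\Big)\le2\gamma^2w_K\alpha_K+11\Lambda\gamma\sum_{k=K}^nw_k\alpha_k^2.
\]
\end{lem}

\begin{proof}
In this proof let $t=1/(2\Lambda)$, $T(x)=x-t\nabla f(x)$, and $\eps_k=[D(T(x_k),\xi_k)-D(x_k,\xi_k)]/t$. By Assumptions~\ref{as:sub} and~\ref{as:smooth},
\[
\langle G_k,\nabla f(x_k)\rangle\ge\frac{f(x_k)-f(T(x_k))}{t}-\frac{\rho t}{2}p_k^2-\eps_k\ge\frac34p_k^2-\eps_k.
\]
Hence $f(x_{k+1})\le f(x_k)-\frac34\alpha_kp_k^2+\alpha_k\eps_k+\frac L2\delta_k^2$. The map $T$ is $\frac32$-Lipschitz, so \eqref{eq:path} gives
\[
\E\eps_k\le\lambda^{k-K}\E p_K+5\Lambda\sum_{j=K}^{k-1}\lambda^{k-j}\E\delta_j.
\]
By \eqref{eq:geo}, $\sum_{k\ge j}w_k\alpha_k\lambda^{k-j}\le\gamma w_j\alpha_j$. Summing with the weights $w_k$, we get
\[
\sum_{k=K}^nw_k\Big(\Delta_{k+1}-\Delta_k+\frac{3\alpha_k}{4}\E p_k^2\Big)\le\gamma w_K\alpha_K\E p_K+\sum_{k=K}^nw_k\,\E\Big[\frac L2\delta_k^2+5\Lambda\gamma\alpha_k\delta_k\Big].
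\]
Assumption~\ref{as:mix} with $m=0$ gives $\delta_k\le\alpha_k(p_k+1)$. The bracket is therefore at most $11\Lambda\gamma\alpha_k^2(p_k^2+1)\le\alpha_kp_k^2/8+11\Lambda\gamma\alpha_k^2$. Together with $\gamma p_K\le p_K^2/8+2\gamma^2$, this proves the lemma.
\end{proof}

\begin{assump}\label{as:eb}
The function $f$ has a minimizer, and there is $\sigma>0$ such that $\|\nabla f(x)\|\ge\sigma\|x-\hat x\|$ for all $x$, where $\hat x$ is a minimizer nearest to $x$.
\end{assump}

\begin{thm}\label{thm:eb}
Let Assumptions~\ref{as:mix}, \ref{as:sub}, \ref{as:smooth}, and~\ref{as:eb} hold. Let $\alpha_k=a/k$ with $a\ge2L/\sigma^2$, and let $88\Lambda\gamma\alpha_K\le1$. Then for all $n\ge K$,
\[
\E\|x_{n+1}-\hat x_{n+1}\|^2\le\frac{L^2(K-1)^2\,\E\|x_K-\hat x_K\|^2+4L\gamma^2aK}{\sigma^2n^2}+\frac{22L\Lambda\gamma a^2}{\sigma^2n}.
\]
\end{thm}

\begin{proof}
As in \cite{KNS}, the error bound and smoothness give
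\begin{equation}\label{eq:chain}
\sigma^2\|x-\hat x\|^2\le\|\nabla f(x)\|^2\le2L(f(x)-f^*)\le L^2\|x-\hat x\|^2.
\end{equation}
In particular, $\frac{\alpha_k}{2}\E p_k^2\ge\frac{\alpha_k\sigma^2}{L}\Delta_k\ge\frac2k\Delta_k$. Lemma~\ref{lem:smooth} with $w_k=k^2$ now telescopes to
\[
n^2\Delta_{n+1}\le(K-1)^2\Delta_K+2\gamma^2aK+11\Lambda\gamma a^2n.
\]
Apply \eqref{eq:chain} to $\Delta_{n+1}$ and to $\Delta_K$.
\end{proof}

This is the rate of \cite[Theorem~2]{DNPR} without the logarithm, with different constants and a corrected step size. The printed choice $a=\min\{1/(2L),2L/\sigma\}$ is too small. For example, take $f(x)=x^2/2$ without noise, $x_1=1$, $\sigma=1$, and $L=2$. Then $a=1/4$, and $x_n^2$ is of order $n^{-1/2}$.

\subsection{Convergence analysis: smoothness and nonconvexity}

Like \cite{DNPR}, we use the random output rule of Ghadimi and Lan \cite{GL}.

\begin{thm}\label{thm:nc}
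Let Assumptions~\ref{as:mix}, \ref{as:sub}, and~\ref{as:smooth} hold. Let $\alpha_k=a/\sqrt k$ with $a>0$, let $88\Lambda\gamma\alpha_K\le1$, and let $n\ge2K$. Independently of the chain, draw $N\in\{K,\dots,n\}$ with $\mathbb P(N=k)$ proportional to $2\alpha_k-L\alpha_k^2$. Then
\[
\E\|\nabla f(x_N)\|^2\le\frac{8Q}{a\sqrt n},\qquad Q=\Delta_K+2\gamma^2\alpha_K+11\Lambda\gamma a^2(1+\log n).
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:smooth} with $w_k=1$ gives $\sum_{k=K}^n\alpha_k\E p_k^2\le2Q$. The claim follows because $\alpha_k\le2\alpha_k-L\alpha_k^2\le2\alpha_k$ for $k\ge K$, and $\sum_{k=K}^n\alpha_k\ge a\sqrt n/2$.
\end{proof}

If $f$ has a minimizer, then $\Delta_K\le\frac L2\E\|x_K-\hat x_K\|^2$. We thus obtain the rate announced in \cite[Section~3.3]{DNPR}, with $\log n$ in place of $\log^2n$. The starting time there must be changed, since it requires $\log(\sqrt k/a)\le a/\sqrt k$ for all large $k$, which is impossible.

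\subsection{Necessity of the corrections: strong convexity}\label{sec:examples}

Each example below has $d=1$ and $C=1$, satisfies the displayed hypotheses of \cite[Theorem~1]{DNPR}, and violates \eqref{eq:printed}. None is used in the proofs above.

\begin{ex}[The bound must depend on $\rho$]\label{ex:rho}
Let $\Scal=\{-1,1\}$, $\E[\xi_{k+1}\mid\xi_k]=\xi_k/e$, and $F(x,s)=x^2/2+s\int_0^xh$, where $h$ is smooth and compactly supported with $|h|\le1$. Then $\sigma=M=1$, $x^*=0$, and
\[
x_{k+1}=\Big(1-\frac4k\Big)x_k-\frac4k\,\xi_kh(x_k).
\]
Fix $K\ge5$ satisfying \eqref{eq:printedK}, and fix $n\ge K$. Set $x_1=0$ and $h(0)=1$. For $k=2,\dots,n$, go through the histories $(\xi_1,\dots,\xi_{k-1})$ one at a time. For each, choose $h(x_k)$ so that $\xi_{k-1}h(x_k)\in[\frac12,1]$ and both possible values of $x_{k+1}$ differ from all points constructed so far. The second requirement excludes only finitely many values. Then interpolate these finitely many values by an admissible $h$.

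Now $\E[\xi_kh(x_k)]=e^{-1}\E[\xi_{k-1}h(x_k)]\ge1/(2e)$ for $2\le k\le n$. Since $\alpha_4=1$, each $x_i$ with $i\ge5$ is a convex combination, with deterministic weights, of the values $-\xi_kh(x_k)$ with $4\le k<i$. Hence $|x_K|\le1$ and $\E x_{n+1}^2\ge1/(4e^2)$. But the right side of \eqref{eq:printed} tends to zero as $n\to\infty$, uniformly in $h$. The step that fails in \cite{DNPR} is in its Lemma~3, where $x_k$ is treated as known at time $k-\tau(\alpha_k)$.
\end{ex}

\begin{ex}[The denominator must contain $\sigma^2$]
Let the $\xi_k$ be independent uniform signs, and let $F(x,s)=\sigma x^2/2+sx$ with $\sigma=1/q$ for a large integer $q$. Then $M=1$, $\rho=0$, and $x^*=0$. For $k\ge5$, the variable $\sigma x_k$ is a fixed convex combination of $k-4$ independent signs. So $\sigma^2\E x_K^2\le1$ and $\sigma^2\E x_{n+1}^2\ge1/n$. The choice $K=q^3$ satisfies \eqref{eq:printedK}. With $n=q^7$, inequality \eqref{eq:printed} would give $1\le(1+5120\log(q^6/4))/q$, which is false for large $q$.
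\end{ex}

\begin{ex}[The constant must depend on $\|x^*\|$]
There is no noise in this example. For large $q$, let $u=x-q$ and $f(x)=u^2/2+\max\{-u,q^2u\}$, and let $G$ be the right derivative. Then $\sigma=1$, $\rho=0$, $x^*=q$, and we may take $M=q+1$. The recursion gives $-q^2\le u_k\le1$ for $k\ge5$, and $1-u_{k+1}=(1-4/k)(1-u_k)$ whenever $u_k<0$.

Let $k_0=\lceil q^{5/4}\rceil$. If $u_{k_0},\dots,u_k$ are all negative, then $1<1-u_k\le(k_0/k)^4(1+q^2)$. Hence $0\le u_K\le1$ for some $K\ge k_0$ with $K=\Ocal(q^{7/4})$, and this $K$ satisfies \eqref{eq:printedK}. Put $X=q^2/K$, which is at least a constant multiple of $q^{1/4}$. Then $u_{K+1}\le1-4X$, so $u_{K+1}^2\ge X^2$. For $n=K$, the right side of \eqref{eq:printed} is at most $1+\Ocal(X\log q)$, which is smaller for large $q$.
\end{ex}

\begin{thebibliography}{99}\small

\bibitem{DNPR} T.~T. Doan, L.~M. Nguyen, N.~H. Pham, and J.~Romberg, ``Finite-time analysis of stochastic gradient descent under Markov randomness,'' arXiv:2003.10973, 2020.

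\bibitem{RNV} S.~S. Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Incremental stochastic subgradient algorithms for convex optimization,'' \emph{SIAM J. Optim.}, vol.~20, 2009.

\bibitem{DAJJ} J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan, ``Ergodic mirror descent,'' \emph{SIAM J. Optim.}, vol.~22, 2012.

\bibitem{SSY} T.~Sun, Y.~Sun, and W.~Yin, ``On Markov chain gradient descent,'' in \emph{NeurIPS}, 2018.

\bibitem{Doan} T.~T. Doan, ``Finite-time analysis of Markov gradient descent,'' \emph{IEEE Trans. Automat. Control}, vol.~68, 2023.

\bibitem{BRS} J.~Bhandari, D.~Russo, and R.~Singal, ``A finite time analysis of temporal difference learning with linear function approximation,'' in \emph{COLT}, 2018.

\bibitem{SY} R.~Srikant and L.~Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' in \emph{COLT}, 2019.

\bibitem{Even} M.~Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{ICML}, 2023.

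\bibitem{SCA} D.~Sarkar, A.~Chakrabartty, and V.~Aggarwal, ``High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence,'' arXiv:2606.26316, 2026.

\bibitem{CM} Z.~Chen and S.~T. Maguluri, ``Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework,'' arXiv:2605.31309, 2026.

\bibitem{Mitra} A.~Mitra, ``A simple finite-time analysis of TD learning with linear function approximation,'' arXiv:2403.02476, 2024.

\bibitem{BMP} A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{HM} S.~U. Haque and S.~T. Maguluri, ``Stochastic approximation with unbounded Markovian noise: A general-purpose theorem,'' arXiv:2410.21704, 2024.

\bibitem{Kar} A.~Kar, S.~Chandak, R.~Singh, E.~Moulines, S.~Bhatnagar, and N.~Bambos, ``High-probability bounds for SGD under the Polyak--{\L}ojasiewicz condition with Markovian noise,'' arXiv:2603.14514, 2026.

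\bibitem{BS} Y.~A. Biyikoglu and R.~Srikant, ``Non-ergodic Markovian mirror descent with unbounded noise,'' arXiv:2610.34433, 2026.

\bibitem{LXZ} X.~Liu, Z.~Xie, and S.~Zhang, ``Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson--Moreau drift,'' arXiv:2605.07104, 2026.

\bibitem{Lan} G.~Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol.~133, 2012.

\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut, ``Optimal first-order methods for convex functions with a quadratic upper bound,'' arXiv:2205.15033, 2022.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol.~29, 2019.

\bibitem{AL} A.~Alacaoglu and H.~Lyu, ``Convergence of first-order methods for constrained nonconvex optimization with dependent data,'' arXiv:2203.15797, 2022.

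\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{LP} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.

\bibitem{KNS} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition,'' in \emph{ECML PKDD}, 2016.

\bibitem{GL} S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, 2013.

\end{thebibliography}
\end{document}
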